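# Dimension-free conditioning of latent balls for convex perturbation sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong and Kolter model a perturbation set as the image of a Euclidean latent ball, and attack classifiers by local search in that ball. Their necessary subset property says that a real perturbation is approximately decoded *somewhere* in the ball. We ask how far this can be strengthened to a local guarantee: from every latent point, every nearby perturbation should have a nearby code. We measure this by a condition number.

For the $\ell_\infty$ ball in $\mathbb R^m$, invertible decoders and clipped linear decoders have condition number $\Omega(\sqrt m)$. We show that the latent ball is not the cause. An explicit decoder with $3m$ latent coordinates maps it exactly onto the $\ell_\infty$ ball with condition number bounded by an absolute constant. For any compact convex set of diameter $D$, in any dimension, we obtain condition number $O(\log(D/\delta))$ at resolution $\delta\le D/2$, whereas invertible decoders need $\Omega(D/\delta)$ in the worst case. After enlarging the latent dimension and radius, this construction can be attached to any conditional variational autoencoder with a Lipschitz decoder, at arbitrarily small cost in its objective on perturbations from the set. Convexity cannot simply be dropped: for a circle of radius $\rho$, the optimum is exactly $2\pi\rho/\delta$.

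The constructions assume that the target set is known. They control the landscape of the attack problem, and do not guarantee the success of a particular attack or training algorithm.

## 1 Introduction

Many perturbations that matter in practice have no convenient formula. Wong & Kolter (2021) proposed to represent them by a decoder $g$, taking the threat model at an input $x$ to be $\{g(z,x):\|z\|_2\le\epsilon\}$. They proved that a well-trained conditional variational autoencoder (CVAE) gives a set that approximately contains the observed perturbations and assigns them likelihood. The appeal of this design is that every threat model becomes an $\ell_2$ ball, on which projected gradient descent (PGD) can be run unchanged.

Containment, however, is a global property, and PGD is a local method. A latent point can be a local maximum of the loss even though a small admissible change of its image would raise the loss. This happens when the decoder saturates, or when the required latent move leaves the ball. A classifier then appears more robust than it is. The difficulty is already present for the first benchmark of Wong and Kolter, the $\ell_\infty$ ball. That set is $\sqrt m$ times longer than it is wide, so a round latent ball must apparently be squashed by this factor to fit it. This raises the following question:

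*Can a Euclidean latent ball represent a perturbation set exactly, without a dimension-dependent distortion of local search?*

We formalize the requirement as a *local necessary subset property*, with an associated condition number. We first confirm that standard decoders lose a factor of $\sqrt m$ (Theorem 1). Our main results remove this loss. Boxes and products of Euclidean balls admit a constant condition number at all scales (Theorem 2). Every compact convex set admits a logarithmic one at finite resolution, with no dependence on its dimension or shape, and this is compatible with the CVAE objective (Theorem 3). Finally, we find the exact optimum for a full rotation, where no such improvement is possible (Theorem 4).

## 2 Background and related work

**Learned perturbation sets and masked gradients.** The two theorems of Wong & Kolter (2021) bound the best and the average approximation error of a learned set. Their appendix explains that the objective does not control over-approximation, and their theory does not address the latent attack. Failures of gradient-based evaluation are documented by Athalye et al. (2018). For box constraints, Carlini & Wagner (2017) note that clipping creates flat regions, and use a $\tanh$ change of variables instead.

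**Reparametrizing constraint sets.** Gauge maps (Tabas & Zhang, 2022) and low-distortion invertible networks (Liang et al., 2023) represent a constraint set as a homeomorphic image of a ball. By Theorem 1, no homeomorphism from a Euclidean ball can match our bounds. Other parametrizations include the Hadamard map onto the simplex (Li et al., 2021) and soft-radial projection (Schneider & Kuhn, 2026).

The closest work is that of Levin et al. (2022). They show that a parametrization preserves local optima for all losses exactly when it is an open map. They also show that a smooth parametrization by a manifold creates spurious stationary points wherever the tangent cone of the target is not a subspace. These criteria are qualitative. We construct nonsmooth maps whose openness is controlled uniformly in the dimension.

**Lipschitz quotients and open maps.** At resolution zero, our definition is that of a Lipschitz quotient (Bates et al., 1999). Its lifting condition is known in optimization as linear openness or metric regularity (Ioffe, 2000). The fundamental group is a classical obstruction to open maps (Smale, 1957; Walsh, 1975), and Theorem 4 is an elementary quantitative instance of this.

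We use three known tools: a descent argument in the style of Ekeland (1974), Kashin's theorem in its frame form (Kashin, 1977; Lyubarskii & Vershynin, 2010), and the folklore device of enforcing a box constraint by repeated reflection. To our knowledge, dimension-free quotients from a Euclidean ball onto the cube, or at finite resolution onto general convex sets, were not previously known.

## 3 Local search in a learned perturbation set

We fix the unperturbed input $x$ and suppress it. All unmarked norms are Euclidean. We write $B^k_\epsilon$ for the closed ball of radius $\epsilon$ about the origin of $\mathbb R^k$, and $P_S$ for the projection onto a closed convex set $S$. The letter $C$ denotes absolute constants.

A decoder $g$ defines the perturbation set $S=g(B^k_\epsilon)\subset\mathbb R^m$. For a CVAE we use standardized latent coordinates. The prior is then $\mathcal N(0,I)$, the posterior $q(\cdot|\tilde x)$ of a perturbed example $\tilde x$ is a diagonal Gaussian, and the objective is

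$$\mathrm{ELBO}(\tilde x)=-\tfrac12\,\mathbb E_{q}\|\tilde x-g(z)\|^2-\mathrm{KL}\big(q(\cdot|\tilde x)\,\|\,\mathcal N(0,I)\big)-\tfrac m2\log 2\pi .$$

### 3.1 A local measure of quality

The necessary subset property asks that a perturbation have a code. We ask in addition that one of its codes be close to the current latent point whenever the two images are close.

**Definition 1.** Let $Z$ and $S$ be subsets of Euclidean spaces. A map $g:Z\to S$ has the *local necessary subset property* with constant $A$ at resolution $\delta\ge0$ if, for all $z\in Z$ and $p\in S$, there is a $z'\in Z$ with

$$g(z')=p,\qquad \|z'-z\|\le A\,\big(\|g(z)-p\|+\delta\big).$$

The *condition number* $\kappa_\delta(g)$ is the infimum of $LA$ over such constants $A$ and Lipschitz constants $L$ of $g$. If $g$ is $L$-Lipschitz and has the property at $\delta=0$, we call it an *$(L,A)$-quotient*.

The property forces $g(Z)=S$, so there is neither approximation error nor over-approximation of $S$. Rescaling the latent space does not change $\kappa_\delta$.

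For every loss $\ell$, latent point $z$ and step size $s\ge A\delta$, the definition gives

$$\sup_{\substack{p\in S\\ \|p-g(z)\|\le s/A-\delta}}\ell(p)\;\le\;\sup_{\substack{z'\in Z\\ \|z'-z\|\le s}}\ell(g(z'))\;\le\;\sup_{\substack{p\in S\\ \|p-g(z)\|\le Ls}}\ell(p).$$

So, above the resolution, searching a latent neighborhood is equivalent to searching a neighborhood in $S$, up to a factor $\kappa_\delta$ in the radius.

If $\kappa_0(g)<\infty$, every local maximum of $\ell\circ g$ decodes to a local maximum of $\ell$ on $S$. Moreover, the steepest feasible rate of ascent of $\ell\circ g$ at $z$ lies between $1/A$ and $L$ times that of $\ell$ at $g(z)$.

As a baseline, let $S\ni x$ be compact and convex with diameter $D$. The decoder $P_S(x+z)$ on $B^m_D$ has $\kappa_\delta\le 2D/\delta$, simply because no latent move is longer than $2D$.

## 4 Decoders with small condition number

We state and explain the results here, and prove them in Appendix A.

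### 4.1 Limits of standard decoders

Our first theorem is elementary, and identifies the barrier that the constructions must cross. Write $g_1$ for the first output pixel.

**Theorem 1.** *Let $g:B^k_\epsilon\to\mathbb R^m$ be $L$-Lipschitz, with $k$ arbitrary.*

*(a) Suppose that $g(B^k_\epsilon)=x+[-\rho,\rho]^m$. If $g$ is injective, or if $\{z:g_1(z)\le x_1\}$ is convex, then*

$$\kappa_\delta(g)\ge\frac{\rho\sqrt m}{4(\rho+\delta)} .$$

*(b) Suppose that $g$ is differentiable in the open ball, its image has diameter $D>0$, and the range of $g_1$ has length $w$. Then $\inf_{\|z\|<\epsilon}\|\nabla g_1(z)\|\le 2Lw/D$.*

Part (a) covers invertible networks, and linear layers followed by clipping or any other monotone output nonlinearity. For $\delta\ge\rho$, its bound is at least $D/(16\delta)$, where $D=2\rho\sqrt m$. In the worst case these decoders therefore improve on the baseline by only a constant factor.

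Part (b) applies to approximations of the $\ell_\infty$ ball. If $D$ and $w$ are correct up to constant factors, the latent gradient of a one-pixel loss drops to $O(L/\sqrt m)$ somewhere.

### 4.2 Dimension-free constructions

Our second theorem shows that a nonsmooth, many-to-one decoder avoids the loss entirely.

**Theorem 2.** *For every box $S\subset\mathbb R^m$ and every $\epsilon>0$, there is a decoder from $B^{3m}_\epsilon$ onto $S$ with $\kappa_0\le C$. The same holds for every product of Euclidean balls of total dimension $m$, with arbitrary radii, using at most $9m$ latent coordinates.*

This includes the $\ell_\infty$ ball and its intersection with the pixel range $[0,1]^m$.

The natural first attempt is to fold each latent coordinate into its interval by a triangle wave. This works in the interior of the latent ball, but fails on its boundary, where outward moves are blocked. We instead let each pixel be the *median of three* triangle waves. A median always has an input that can be moved slightly without changing the output. These free inputs let us step back into the latent domain without changing the decoded image.

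Our third theorem treats all convex sets and connects the construction to the CVAE objective.

**Theorem 3.** *Let $S\subset\mathbb R^m$ be compact and convex with diameter $D>0$. Let $0<\delta\le D/2$, $0<\alpha<1$ and $n=\lceil\log_2(D/\delta)\rceil$. Let $g_0:\mathbb R^{k_0}\to\mathbb R^m$ be any $L_0$-Lipschitz decoder. There is a*

$$k\le k_0+Cn\big(m+\log(2n/\alpha)\big)$$

*such that, for every $\epsilon\ge4\big(\sqrt k+\sqrt{2\log(2/\alpha)}\big)$, some decoder $g:\mathbb R^k\to S$ has the following properties.*

1. *On $B^k_\epsilon$ it has image exactly $S$, and $\kappa_\delta(g)\le Cn$.*
2. *It is $C\sqrt n\max(L_0,D/\epsilon)$-Lipschitz.*
3. *If $\|z_0\|\le\epsilon/4$ and $b\sim\mathcal N(0,I_{k-k_0})$, then $g(z_0,b)=P_S\,g_0(z_0)$ with probability at least $1-\alpha$.*

*Suppose that $g_0$ belongs to a CVAE, and extend its posteriors by $\mathcal N(0,I_{k-k_0})$. Then, for every $\tilde x\in S$, the KL term is unchanged and $\mathrm{ELBO}(\tilde x)$ decreases by at most*

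$$\frac{D^2}{2}\left(\alpha+\frac{32\,(2\,\mathrm{KL}+k_0)}{\epsilon^2}\right).$$

Taking $g_0$ constant gives a purely geometric statement, which improves the baseline $2D/\delta$ exponentially. For a trained $g_0$, the theorem says that exact containment, no over-approximation and dimension-free conditioning can all be had at an arbitrarily small price in the objective.

The decoder is a chain of $n$ projected steps, whose maximum lengths halve at each level. Projection can create a dead zone, in which moving a latent variable has no effect. We give each step a little more room when the preceding step is less deep in its dead zone. When the end of the chain is pulled, each link then either follows, or retreats from its dead zone and lengthens the next link.

### 4.3 The role of convexity

Wong and Kolter make no assumption on the shape of the perturbation set. Our last theorem shows that some assumption is needed for a local guarantee.

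**Theorem 4.** *Suppose that, in some Cartesian coordinates, $S=g(B^k_\epsilon)$ is invariant under rotations of the first two coordinates, and $y_1^2+y_2^2\ge\rho^2>0$ for all $y\in S$. Then $\kappa_\delta(g)\ge2\pi\rho/\delta$ for every $\delta>0$ and every $k$. For a circle of radius $\rho$, this bound is attained.*

For example, rotating all pixel colors about the gray axis, without clipping, traces out such a circle. Filling it in to a disc reduces the optimal condition number to a constant. In this case over-approximation is what makes a well-conditioned decoder possible.

## 5 Conclusion

For convex threat models, the Euclidean latent ball supports a much stronger guarantee than containment. It can reproduce the local structure of the set without any dimension-dependent loss: at all scales for boxes, and up to a logarithm of the resolution in general. Invertible decoders cannot do so, and no decoder can achieve the logarithmic bound for a full rotation. We do not know whether the logarithm in Theorem 3 is necessary.

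## A Theoretical results

We use three immediate consequences of Definition 1.

- Precomposing a map with an $(L',A')$-quotient multiplies its two constants by at most $L'$ and $A'$, and keeps its resolution.
- A Cartesian product of $(L,A)$-quotients is an $(L,A)$-quotient.
- Scaling the domain and range of a quotient by the same factor keeps its constants.

### A.1 Proof of Theorem 1

*Proof.* (a) Comparing diameters gives $L\epsilon\ge\rho\sqrt m$. Let $A$ be as in Definition 1. It suffices to show that $\epsilon\le4A(\rho+\delta)$.

Suppose that $g$ is injective. Then it is a homeomorphism onto the cube. By invariance of domain, $k=m$ and the open ball maps into the interior of the cube. Some boundary point of the cube is within $\rho$ of $g(0)$, and its preimage has norm $\epsilon$. Hence $\epsilon\le A(\rho+\delta)$.

Suppose instead that $V=\{z:g_1(z)\le x_1\}$ is convex, and put $a=A(2\rho+\delta)$. We may assume $a<\epsilon$. Apply Definition 1 with the first pixel changed to $x_1-\rho$, and then to $x_1+\rho$. This shows that every latent point is within $a$ of a point in $V$, and within $a$ of a point outside $V$.

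Applied on the sphere, the first fact shows that the support function of $V$ is at least $\epsilon-a$ in every unit direction. So $V\supset B^k_{\epsilon-a}$. Applied at the origin, the second fact now gives $a\ge\epsilon-a$. Hence $\epsilon\le2a\le4A(\rho+\delta)$.

(b) Let $c>w/\epsilon$. The function $g_1(z)-c\|z\|$ is larger at the origin than anywhere on the sphere, so it has an interior maximizer $z^*$. Then $g_1(z)-g_1(z^*)\le c\|z-z^*\|$ for all $z$, and so $\|\nabla g_1(z^*)\|\le c$. Let $c$ decrease to $w/\epsilon$ and use $2L\epsilon\ge D$. ∎

### A.2 Proof of Theorem 2

We need four lemmas. The first is the standard descent principle, which lets us construct lifts from arbitrarily small moves.

**Lemma 1.** *Let $X$ be a closed subset of a Euclidean space and $f:X\to[0,\infty)$ be continuous. Suppose that whenever $f(u)>0$, there is a $u'\in X\setminus\{u\}$ with $f(u')\le f(u)-\|u'-u\|/A$. Then every $u\in X$ is within $Af(u)$ of a zero of $f$.*

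*Proof.* Minimize $f$ over the nonempty compact set $\{v\in X:f(v)+\|v-u\|/A\le f(u)\}$. If the minimum were positive, the hypothesis and the triangle inequality would give a point of this set with a smaller value. ∎

The second lemma lets us replace the latent ball by a slightly deformed domain.

**Lemma 2.** *Let $Z\subset\mathbb R^k$ be compact with $B^k_R\subset Z\subset B^k_{\Lambda R}$. Suppose that $Z$ is star-shaped about every point of $B^k_{R/\Lambda}$. Then there is a bijection $\Psi:B^k_R\to Z$ that is the identity on $B^k_{R/2}$, such that the Lipschitz constants of $\Psi$ and $\Psi^{-1}$ are bounded in terms of $\Lambda$ alone.*

*Proof.* Take $R=1$ and let $\mu(u)=\inf\{\lambda>0:u\in\lambda Z\}$, so that $Z=\{\mu\le1\}$. For nonzero $u$ and $e$, the point $(u+e)/(\mu(u)+\Lambda\|e\|)$ lies on the segment from $u/\mu(u)\in Z$ to $e/(\Lambda\|e\|)$. It therefore lies in $Z$, which shows that $\mu$ is $\Lambda$-Lipschitz.

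On the unit sphere, $r=1/\mu$ thus takes values in $[1,\Lambda]$ and is $\Lambda^3$-Lipschitz. With $\theta=z/\|z\|$, define

$$\Psi(z)=z+2\big(r(\theta)-1\big)\big(\|z\|-\tfrac12\big)_+\theta,\qquad \Psi^{-1}(z)=z+\Big(\frac1{2r(\theta)-1}-1\Big)\big(\|z\|-\tfrac12\big)_+\theta .$$

These maps are mutually inverse, and $\Psi$ takes each segment $[0,\theta]$ onto $[0,r(\theta)\theta]$. Each map is the identity plus $(\|z\|-\frac12)_+$ times a function that is bounded and Lipschitz on $\{\|z\|\ge\frac12\}$, with bounds depending only on $\Lambda$. Both are therefore Lipschitz on $B^k_\Lambda$, as claimed. ∎

The third lemma is the median construction. Let $Q=\prod_{i=1}^N[-\rho_i,\rho_i]$. Let $T_i:\mathbb R\to[-\rho_i,\rho_i]$ be the odd triangle wave that has slopes $\pm1$, has period $4\rho_i$, and is the identity on $[-\rho_i,\rho_i]$. If $\rho_i=0$, let $T_i=0$. For $u=(u_{ij})\in\mathbb R^{N\times3}$, define

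$$H_i(u)=\operatorname{median}\big(T_i(u_{i1}),\,T_i(u_{i2}),\,T_i(u_{i3})\big).$$

**Lemma 3.** *For every $R>0$ with $R^2\ge\sum_i\rho_i^2$, there is a $(C,C)$-quotient $\widetilde H:B^{3N}_R\to Q$ that equals $H$ on $B^{3N}_{R/2}$.*

*Proof.* We construct a domain $Z$ that satisfies Lemma 2 with $\Lambda=13$, and on which $H$ is a $(1,62)$-quotient. Then $\widetilde H=H\circ\Psi$ is the required map. Since $|H_i(u)-H_i(u')|\le\max_j|u_{ij}-u'_{ij}|$, the map $H$ is 1-Lipschitz.

*Step 1: the domain.* Let $\|u\|_*^2=\sum_i\big(\sum_j|u_{ij}|\big)^2$, so that $\|u\|\le\|u\|_*\le\sqrt3\|u\|$. Put $\nu_i(u)=\sum_j|u_{ij}-H_i(u)|$ and

$$F_0(u)=\Big[\sum_i\Big(\sum_j(|u_{ij}|-\rho_i)_+\Big)^2\Big]^{1/2},\qquad F_1(u)=\Big[\sum_i\nu_i(u)^2\Big]^{1/2},\qquad F=F_0+\tfrac1{16}F_1 .$$

The function $F_0$ is the $\|\cdot\|_*$-distance to the box $\{|u_{ij}|\le\rho_i\}$. It is therefore convex and 1-Lipschitz in that norm, and $\|u\|_*-3R\le F_0(u)\le\|u\|_*$. The function $F_1$ is 4-Lipschitz in $\|\cdot\|_*$ and vanishes at $0$. So $F$ is $\frac54$-Lipschitz in $\|\cdot\|_*$.

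Set $Z=\{F\le10R\}$. Then

$$\{\|u\|_*\le8R\}\subset Z\subset\{\|u\|_*\le13R\}.$$

Let $\|a\|_*\le R$, $u\notin Z$, and $u'=u+\tau(u-a)$ with $\tau>0$. Convexity gives $F_0(u')-F_0(u)\ge\tau(F_0(u)-F_0(a))$. Since $\|u\|_*>8R$, it follows that

$$F(u')-F(u)\ge\tau\big(\|u\|_*-4R\big)-\tfrac\tau4\big(\|u\|_*+R\big)>0 .$$

A ray from $a$ that has left $Z$ therefore never returns. So $Z$ is star-shaped about $a$, and Lemma 2 applies.

*Step 2: moving inward without changing the output.* We claim that if $F(u)>0$, there is a $u'\ne u$ with

$$H(u')=H(u),\qquad F(u')\le F(u)-\|u'-u\|/16. \tag{1}$$

First, $F_1(u)>0$. Otherwise $u_{ij}=H_i(u)\in[-\rho_i,\rho_i]$ for all $i,j$, and $F(u)=0$.

For each $i$ with $\nu_i(u)>0$, choose an index $j$ as follows.

- If some $j$ has $T_i(u_{ij})\ne H_i(u)$, choose it. This value is the strict maximum or strict minimum of the three, so a small change in $u_{ij}$ keeps the median. Also $u_{ij}\ne H_i(u)$, because $T_i$ fixes $H_i(u)$.
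- Otherwise the three values coincide. Choose any $j$ with $u_{ij}\ne H_i(u)$. However $u_{ij}$ changes, the other two values keep the median.

Move each chosen $u_{ij}$ toward $H_i(u)$ by $s\,\nu_i(u)$, for a sufficiently small $s>0$. The output is unchanged, and every $\nu_i$ is multiplied by $1-s$. So $F_1$ decreases by $sF_1(u)=\|u'-u\|$. The function $F_0$ does not increase, because each entry moves toward a point of $[-\rho_i,\rho_i]$. This proves (1).

*Step 3: lifting.* Let $u\in Z$, $p\in Q$ and $\Delta=\|p-H(u)\|$. To the three values $T_i(u_{ij})$, apply the nondecreasing map that adds $p_i-H_i(u)$ and then clips to $[-\rho_i,\rho_i]$. Their median becomes $p_i$, and each value moves by at most $|p_i-H_i(u)|$.

Every linear piece of $T_i$ is an isometry onto $[-\rho_i,\rho_i]$. So there is a $u'$ with $H(u')=p$ and $|u'_{ij}-u_{ij}|\le|p_i-H_i(u)|$. In particular,

$$\|u'-u\|\le\sqrt3\,\Delta,\qquad F(u')\le10R+\tfrac54\cdot3\Delta .$$

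By (1), Lemma 1 applies to $f=(F-10R)_+$ on $X=H^{-1}(p)$, with $A=16$. It gives a point of $Z\cap H^{-1}(p)$ within $60\Delta$ of $u'$, and hence within $62\Delta$ of $u$. ∎

The fourth lemma goes in the other direction, from a box to a ball. It uses Kashin's theorem: there is an absolute $c\in(0,1]$ such that, for every $d$, some $d$-dimensional subspace of $\mathbb R^{2d}$ satisfies $\|y\|_1\ge c\sqrt{2d}\,\|y\|$ for all its vectors $y$.

Let the rows of $U_0$ be an orthonormal basis of this subspace. For an integer $M\ge1$, put $N=2dM$ and $U=M^{-1/2}[U_0\,\cdots\,U_0]\in\mathbb R^{d\times N}$. Then $U$ has orthonormal rows, and $\|U^\top e\|_1\ge c\sqrt N$ for every unit vector $e$. Set

$$K=2/c,\qquad \lambda=1/(2K),\qquad W=[-K/\sqrt N,\,K/\sqrt N]^N .$$

Comparing support functions gives $B^d_2\subset UW$. Also $W\subset B^N_K$, and so $UW\subset B^d_K$.

**Lemma 4.** *The map $\phi(w,a)=(1-a)\lambda Uw+a\,P_{B^d_1}(Uw)$ is a $(C,C)$-quotient from $W\times[0,1]$ onto $B^d_1$. It satisfies $\|\phi(w,a)\|\le\|Uw\|$.*

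*Proof.* The map takes values in $B^d_1$, is 1-Lipschitz in each argument, and clearly satisfies the last inequality.

Fix $p\in B^d_1$ with $p\ne\phi(w,a)$, and let $e$ be the unit vector from $\phi(w,a)$ toward $p$. We find a feasible velocity $(\dot w,\dot a)$ of norm at most $3K$ whose one-sided derivative satisfies $\langle\dot\phi,e\rangle\ge\lambda/2$. Lemma 1 then applies to $f=\|\phi-p\|$ with $A=12K/\lambda$.

Write $\zeta=Uw$ and $s=\|\zeta\|$, so that $\lambda s\le\frac12$. For any $b\in B^d_2$, moving $w$ toward a preimage of $b$ in $W$ gives a feasible velocity with $\|\dot w\|\le2K$ and $\dot\zeta=b-\zeta$.

If $s<1$, take $b=2e$ and $\dot a=0$. Then $\dot\phi=((1-a)\lambda+a)(2e-\zeta)$, and $\langle\dot\phi,e\rangle\ge\lambda$.

If $s\ge1$, then $\phi=h\theta$, where $\theta=\zeta/s$ and $h=(1-a)\lambda s+a\ge\lambda s$. Write $e=\beta\theta+e'$ with $e'\perp\theta$. There are three cases.

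- *$\|e'\|^2\ge\frac12$.* Take $b=\theta+e'$ and $\dot a=(1-a)\lambda(s-1)/(1-\lambda s)$, which lies in $[0,1-a]$. The segment from $\zeta$ to $b$ avoids the open unit ball, so the formula $\phi=h\theta$ remains valid along it. We have $\dot s=1-s$, $\dot\theta=e'/s$ and $\dot h=0$. Hence $\langle\dot\phi,e\rangle=(h/s)\|e'\|^2\ge\lambda/2$.
- *$\beta>1/\sqrt2$.* Then $h<\langle p,\theta\rangle\le1$, so $a<1$. Take $\dot w=0$ and $\dot a=1$, which gives $\dot\phi=(1-\lambda s)\theta$.
- *$\beta<-1/\sqrt2$.* If $a>0$, take $\dot w=0$ and $\dot a=-1$, which gives $\dot\phi=-(1-\lambda s)\theta$. If $a=0$, take $b=0$ and $\dot a=0$, which gives $\dot\phi=-\lambda s\theta$.

In the last two cases $\langle\dot\phi,e\rangle\ge\lambda/\sqrt2$. ∎

*Proof of Theorem 2.* For a box, translate it, apply Lemma 3, and rescale the latent ball. For a product of balls of dimensions $d_j$, apply a scaled copy of Lemma 4 with $M=1$ to each factor. The product is then a $(C,C)$-quotient of a box of dimension $\sum_j(2d_j+1)\le3m$. Apply Lemma 3 to this box and compose. ∎

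### A.3 Proof of Theorem 3

We first define the chain of projections on a product of balls. Lemmas 2–4 will then replace this product by a single ball.

Put $d=m+1$, $t_j=2^{1-j}D$ and $\eta=1/(28\sqrt n)$. The chain takes an anchor $y_0\in S$ and blocks

$$\xi=(\xi_1,\dots,\xi_n)\in\Omega=\prod_{j=1}^nB^d_{4t_j}.$$

Each block is first projected onto the truncated cone

$$\mathcal C_j=\{(v,\tau)\in\mathbb R^m\times\mathbb R:\ \|v\|\le\tau-2t_j\le t_j\}\subset B^d_{4t_j}.$$

Let $v_j$ be the $\mathbb R^m$-component of $P_{\mathcal C_j}\xi_j$, and let $\gamma_j=\operatorname{dist}(\xi_j,\mathcal C_j)\le6t_j$. The cones serve to switch the chain off at typical latent points. They have two properties.

**(C1)** If $\|\xi_j\|\le t_j$, then $v_j=0$. Indeed, every $(v,\tau)$ with $\|v\|+\tau\le2t_j$ projects to the apex $(0,2t_j)$.

**(C2)** If $(v,\tau)\in\mathcal C_j$ and $\|v'\|\le t_j$, then $\mathcal C_j$ contains a point with first component $v'$ within $2\|v'-v\|$ of $(v,\tau)$. One such point is $(v',\max(\tau,2t_j+\|v'\|))$.

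Starting from $\sigma_0=\gamma_0=0$, define for $j=1,\dots,n$

$$r_j=t_j-\eta(\sigma_{j-1}+\gamma_{j-1}),\qquad u_j=y_{j-1}+\frac{r_j}{t_j}v_j,\qquad y_j=P_Su_j,\qquad\sigma_j=\|u_j-y_j\| . \tag{2}$$

The output is $\Gamma(y_0,\xi)=y_n$. Here $r_j$ is the length available to link $j$, and $\sigma_j+\gamma_j$ is the depth of that link in its dead zone.

By induction, $t_j/2\le r_j\le t_j$ and $\sigma_j\le t_j$. Indeed, $\eta(\sigma_{j-1}+\gamma_{j-1})\le14\eta t_j\le t_j/2$, and $\sigma_j\le\|u_j-y_{j-1}\|$ because $y_{j-1}\in S$. Since $P_S$ is nonexpansive, we also have

$$\|y_j-y_{j-1}\|\le\|u_j-y_{j-1}\|\le r_j . \tag{3}$$

The next lemma bounds both constants of the chain by $O(\sqrt n)$.

**Lemma 5.** *The chain satisfies*

$$\|\Gamma(y_0,\xi)-\Gamma(y_0',\xi')\|\le2\|y_0-y_0'\|+2\sqrt n\,\|\xi-\xi'\| .$$

*For every $y_0\in S$, the map $\Gamma(y_0,\cdot):\Omega\to S$ has the local necessary subset property with constant $120\sqrt n$ at resolution $\delta$.*

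*Proof.* *Step 1: the Lipschitz bound.* Write $\Delta$ for the difference between two runs of (2). Put $u_0=y_0$ and $\Delta\xi_0=0$. Projection onto a convex set is firmly nonexpansive, so

$$\|\Delta y_j\|^2+|\Delta\sigma_j|^2\le\|\Delta y_j\|^2+\|\Delta(u_j-y_j)\|^2\le\|\Delta u_j\|^2 .$$

Both $v_j$ and $\gamma_j$ are 1-Lipschitz in $\xi_j$. Using $\|v_j\|\le t_j$, $r_j\le t_j$ and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\Delta u_j\|&\le\|\Delta y_{j-1}\|+\eta|\Delta\sigma_{j-1}|+\eta|\Delta\gamma_{j-1}|+\|\Delta v_j\|\\&\le\sqrt{1+\eta^2}\,\|\Delta u_{j-1}\|+\eta\|\Delta\xi_{j-1}\|+\|\Delta\xi_j\| .\end{aligned}$$

Since $(1+\eta)(1+\eta^2)^{n/2}\le2$, iterating gives $\|\Delta y_n\|\le2\|\Delta y_0\|+2\sum_j\|\Delta\xi_j\|$. This implies the first claim.

*Step 2: clearing the last dead zone.* Fix $y_0$, and let $X=\{\xi\in\Omega:\sigma_n=\gamma_n=0\}$. This set is closed.

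Given any $\xi\in\Omega$, replace $\xi_n$ by a point of $\mathcal C_n$ with first component $(t_n/r_n)(y_n-y_{n-1})$. Such a point exists by (3). The new input lies in $X$ and has the same output. The move has length at most $8t_n\le16\delta$.

*Step 3: pulling the chain.* Let $\xi\in X$ and $p\in S\setminus\{y_n\}$. For small $s>0$, we construct $\xi'\in X$ whose output is closer to $p$ by $s$, with $\|\xi'-\xi\|\le120\sqrt n\,s$. Lemma 1 on $X$, together with Step 2, then proves the second claim.

Let $i$ be the largest index with $\sigma_i+\gamma_i>0$, or $i=0$ if there is none. Then $i<n$. For $j>i$ we have $u_j=y_j$ and $\xi_j\in\mathcal C_j$. For $j>i+1$ we have $r_j=t_j$.

Obtain $y_n'$ by moving $y_n$ toward $p$ by $s$. For $j=n-1,\dots,i+1$, obtain $y_j'$ by moving $y_j$ toward $y_{j+1}'$ by the distance $(\|y_{j+1}'-y_j\|-t_{j+1})_+$. Put $y_i'=y_i$. By convexity, (3) and downward induction,

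$$y_j'\in S\ \text{ and }\ \|y_j'-y_j\|\le s\quad(j>i),\qquad\|y_j'-y_{j-1}'\|\le t_j\quad(j>i+1).$$

Only link $i+1$ can now be too long, and its length is at most $r_{i+1}+s$. If $i=0$, its length is at most $D=r_1$ because both ends lie in $S$, so no adjustment is needed.

If $i\ge1$, we reduce $\sigma_i+\gamma_i$ by $s/\eta$ while keeping $y_i$ fixed. For small $s$ this is possible in one of two ways.

- If $\gamma_i>0$, move $\xi_i$ toward $P_{\mathcal C_i}\xi_i$ by $s/\eta$. Its projection does not change, so neither do $u_i$, $y_i$ and $\sigma_i$.
- If $\gamma_i=0$, then $\sigma_i>0$. Move $u_i$ toward $y_i$ by $s/\eta$, which does not change its projection. By (3), the new point is still within $r_i$ of $y_{i-1}$. It is therefore produced by some $v_i'$ with $\|v_i'\|\le t_i$ and $\|v_i'-v_i\|\le2s/\eta$. By (C2), we can realize $v_i'$ by moving $\xi_i$ by at most $4s/\eta$ inside $\mathcal C_i$.

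In both cases the length available to link $i+1$ becomes $r_{i+1}'=r_{i+1}+s$. Put $r_1'=r_1$ if $i=0$, and $r_j'=t_j$ for $j>i+1$. For all $j>i$, set

$$v_j'=\frac{t_j}{r_j'}\,(y_j'-y_{j-1}'),$$

so that $\|v_j'\|\le t_j$. For $j>i+1$ we have $\|v_j'-v_j\|\le2s$. For $j=i+1$ we have

$$\|v_j'-v_j\|\le\frac{t_j}{r_j'}\,s+t_jr_j\Big|\frac1{r_j'}-\frac1{r_j}\Big|\le4s .$$

By (C2), choose $\xi_j'\in\mathcal C_j$ with first component $v_j'$ and $\|\xi_j'-\xi_j\|\le8s$, for every $j>i$. Leave the blocks before $i$ unchanged.

Running (2) on $\xi'$ now gives $u_j=y_j'\in S$ and $\sigma_j=\gamma_j=0$, successively for $j=i+1,\dots,n$. So $\xi'\in X$, its output is $y_n'$, and

$$\|\xi'-\xi\|\le8\sqrt n\,s+4s/\eta=120\sqrt n\,s. \qquad∎$$

*Proof of Theorem 3.* Use Lemma 4 in dimension $d=m+1$. Choose $N$ to be the smallest multiple of $2d$ with

$$n\,5^d\exp\!\big(-N/(128K^2)\big)\le\alpha/2, \tag{4}$$

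so that $N\le C(m+\log(2n/\alpha))$.

Let $Q=\prod_{j=1}^n4t_j\big(W\times[-\frac12,\frac12]\big)$. This is a centered box. Because the $t_j$ decrease geometrically, its circumradius $R_Q$ is at most $CD$. Define $\Xi:Q\to\Omega$ blockwise by

$$\xi_j=4t_j\,\phi\Big(\frac{w_j}{4t_j},\ \frac12+\frac{a_j}{4t_j}\Big).$$

By Lemma 4, $\Xi$ is a $(C,C)$-quotient.

Put $k_1=3n(N+1)$, $k=k_0+k_1$ and $G=\max(L_0,R_Q/\epsilon)$. Let $\widetilde H:B^{k_1}_{G\epsilon}\to Q$ be given by Lemma 3. On $B^{k_0}_\epsilon\times B^{k_1}_\epsilon$, define

$$\tilde g(z_0,b)=\Gamma\Big(P_S\,g_0(z_0),\ \Xi\big(\widetilde H(Gb)\big)\Big).$$

By Lemma 5, $\tilde g$ is $C\sqrt n\,G$-Lipschitz. Keeping $z_0$ fixed and lifting through $\Gamma$, $\Xi$ and $\widetilde H$ in turn gives the local necessary subset property, with constant $C\sqrt n/G$ at resolution $\delta$.

The domain of $\tilde g$ satisfies Lemma 2 with $R=\epsilon$ and $\Lambda=2$. With the resulting map $\Psi$, set $g=\tilde g\circ\Psi\circ P_{B^k_\epsilon}$. This proves properties 1 and 2.

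For property 3, let $b\sim\mathcal N(0,I_{k_1})$. The coordinates of $H(Gb)$ are independent. They are also symmetric, since the triangle waves and the median are odd. So each normalized block $w=w_j/(4t_j)$ of $H(Gb)$ has independent mean-zero coordinates bounded by $K/\sqrt N$. For a unit vector $e$, we have $\|U^\top e\|=1$, and Hoeffding's inequality gives

$$\Pr\big(\langle e,Uw\rangle>\tfrac18\big)\le\exp\!\big(-N/(128K^2)\big).$$

Take a union bound over the $n$ blocks and over a $\frac12$-net of the unit sphere with at most $5^d$ points. By (4), with probability at least $1-\alpha/2$, all blocks satisfy $\|Uw\|\le\frac14$. By Gaussian concentration, $\|b\|\le\epsilon/4$ with probability at least $1-\alpha/2$.

Suppose that both events hold and $\|z_0\|\le\epsilon/4$. Then $\Psi$ fixes $(z_0,b)$, and $\widetilde H(Gb)=H(Gb)$. Lemma 4 gives $\|\xi_j\|\le t_j$ for every $j$. By (C1), every $v_j$ vanishes, so the chain returns its anchor $P_S\,g_0(z_0)$. This proves property 3.

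It remains to bound the change in the objective. The added posterior coordinates have the prior distribution, so they contribute nothing to the KL term. For $\tilde x\in S$, projecting $g_0(z_0)$ onto $S$ cannot increase the reconstruction error. In every case, $\|\tilde x-g(z)\|^2\le D^2$. The expected squared error therefore increases by at most

$$D^2\big(\alpha+q(\|z_0\|>\epsilon/4)\big).$$

Apply the inequality $v-1-\log v\ge v/2-1$ to each posterior variance in the formula for the Gaussian KL divergence. This gives $\mathbb E_q\|z_0\|^2\le4\,\mathrm{KL}+2k_0$. Markov's inequality now yields the stated bound. ∎

### A.4 Proof of Theorem 4

*Proof.* Let $L$ and $A$ be as in Definition 1. The latent ball is simply connected, so the polar angle of $(g_1,g_2)$ has a continuous lift $\vartheta:B^k_\epsilon\to\mathbb R$. Along a latent segment, $(g_1,g_2)$ moves at speed at most $L$ and stays at distance at least $\rho$ from the origin. Hence $\vartheta$ is $(L/\rho)$-Lipschitz.

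Let $z$ maximize $\vartheta$, and let $p_s\in S$ be $g(z)$ rotated forward by an angle $s\in(0,2\pi)$. Every preimage $z'$ of $p_s$ has $\vartheta(z')\le\vartheta(z)$ and $\vartheta(z')\equiv\vartheta(z)+s$ modulo $2\pi$. So $\vartheta(z')\le\vartheta(z)+s-2\pi$, and

$$(2\pi-s)\rho/L\le A\big(\|p_s-g(z)\|+\delta\big).$$

Letting $s\to0$ gives $LA\ge2\pi\rho/\delta$.

For the circle, use the arc-length parametrization on $[-\pi\rho,\pi\rho]$. It has $L=1$, and $A=2\pi\rho/\delta$ is admissible because the interval has length $2\pi\rho$. ∎

### A.5 Discussion of theoretical results

Theorems 2 and 3 describe what the latent-ball framework can represent. They fix the input $x$ and use the target set, in Theorem 3 through its projection map. They do not show that CVAE training finds such decoders, or that the set can be learned from few pairs. We have not optimized the absolute constants, and claim no numerical advantage at the image sizes used by Wong and Kolter.

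Definition 1 guarantees that an improving latent point is nearby, which is weaker than guaranteeing that a given optimizer finds it. For the decoder of Theorem 2, the guarantee holds at every scale and controls one-sided slopes, including at kinks and on the boundary of the ball. Theorem 1(b) shows that nondifferentiability is necessary for this. The decoder of Theorem 3 can be flat below its resolution, so a single gradient evaluation need not reveal the improving direction.

Finally, the factor $n$ in Theorem 3 is the product of two factors of $\sqrt n$. One arises because all links can move the output at once. The other arises mainly because the feedback $\eta$ must be weak enough not to compound along the chain. Whether every compact convex set has a decoder with $\kappa_0\le C$ remains open.
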